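\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\nuG}{\nu_{\Gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\da}{\partial_\alpha}
\newcommand{\db}{\partial_\beta}
\newcommand{\dx}{\partial_x}

\title{No closed form gives the median of the gamma distribution\\for all shape parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work on the median $\nuG(\alpha)$ of the gamma distribution starts from the premise that it has no closed form in the shape
parameter $\alpha$. We prove this for formulas that are to hold for all $\alpha>0$, or just for all small $\alpha$. The
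formulas may combine finitely many arithmetic operations, integrations in $\alpha$, algebraic differential equations, and
nonsingular implicit equations. They may also use the gamma and zeta functions at real arguments, and arbitrary analytic
functions of one variable on compact sets. The result holds for every gamma quantile. More generally, a quantile of a density
proportional to $t^{\alpha-1}w(t)$, with $w$ analytic and positive at $0$, has such a formula for small $\alpha$ if and only if
$w$ is a polynomial near $0$. Three further results hold on any range of the parameters. The gamma median satisfies no
algebraic differential equation with coefficients meromorphic in the plane. Real formulas with a bounded number of arithmetic
operations, exponentials, logarithms, and arctangents cannot approximate it arbitrarily well on any interval, however their
constants are fitted. And the beta median satisfies no algebraic partial differential equation in its two shape parameters.
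\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $P(\alpha,x)=\int_0^x t^{\alpha-1}e^{-t}\,dt/\Gamma(\alpha)$. The equation $P(\alpha,x)=\frac12$ defines the median
$x=\nuG(\alpha)$ of the gamma distribution with shape parameter $\alpha>0$. For want of a formula, the median has been studied
through inequalities \citep{chen1986}, asymptotic expansions \citep{choi1994,berg2006}, and convexity \citep{berg2008}.
\citet{lyon2021,lyon2023} looked for single expressions that come close to it over all $\alpha>0$, and \citet{lyon2026gamma}
mapped the trade between the accuracy and the complexity of such expressions. That paper begins by asserting that no closed
form exists, where \citet{lyon2023} says that no elementary one is known. We know of no published proof of the assertion.

Some evidence is easy to find. For small $\alpha$ the median is very close to $2^{-1/\alpha}\Gamma(1+\alpha)^{1/\alpha}$, and
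$\Gamma$ satisfies no algebraic differential equation \citep{holder1887}, so one does not expect an elementary formula. But a
formula containing $\Gamma$ would be accepted as a closed form. So would one containing the Lambert $W$ function or the inverse
error function, which express $\nuG(2)$ and $\nuG(\frac12)$. A convincing answer has to allow these functions to be composed,
inverted, and integrated, and it should survive the addition of more functions to the list.

The closest earlier results do not give such an answer. \citet{johnson1995} proved that the incomplete gamma function
satisfies no algebraic differential equation in $\alpha$, and \citet{arreche2013} generalized this by Galois theory. There $x$
is a second free variable, and nothing follows for a single level curve: $(x-\alpha)\Gamma(\alpha)$ satisfies no such equation
either, yet its zero set is a line. \citet{dries1997} proved that $\Gamma$ on $(0,\infty)$ cannot be defined from the
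exponential and analytic functions of several variables on compact boxes. Near $\alpha=0$ the median \emph{can} be so defined.
\citet{ostrowski1920} and \citet{randriambololona2005} gave functions of several variables that cannot be built from analytic
functions of fewer variables, but the median has only one variable to begin with.

Here we prove that no formula, in a class much wider than the usual closed forms, equals $\nuG$ on an interval
$(0,\varepsilon)$ (Theorem~\ref{thm:gamma}). In particular, none equals it for all $\alpha>0$. The main step shows that a formula
for this one curve would have to give a whole one-parameter family of curves, which brings back the second variable. The same
proof decides exactly which densities proportional to $t^{\alpha-1}w(t)$, with $w$ analytic and positive at $0$, have quantiles
in closed form for small $\alpha$ (Theorem~\ref{thm:weight}). It follows that the gamma median satisfies no algebraic
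differential equation on any interval (Corollary~\ref{cor:ade}). It also follows that the error of real formulas of bounded size
in $\exp$, $\log$, and $\arctan$ has a positive floor (Corollary~\ref{cor:floor}). For the beta median,
\citet[Theorem~4]{lyon2026beta} ruled out the ratio form $g(\alpha)/(g(\alpha)+g(\beta))$. We rule out every finite combination
of arithmetic and analytic functions of one variable (Theorem~\ref{thm:beta}).

Section~\ref{sec:small} describes the median near $\alpha=0$, and Section~\ref{sec:forms} defines the formulas.
Section~\ref{sec:results} states the results and their limits, Section~\ref{sec:method} outlines the method, and
Section~\ref{sec:summary} is a summary. The proofs are in the appendices.

\section{The median at small $\alpha$}
\label{sec:small}

\paragraph{Weights.} A \emph{weight} is a measurable function $w\ge0$ on $(0,\infty)$ such that
$\int_0^\infty t^{a-1}w(t)\,dt<\infty$ for some $a>0$, and
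\begin{equation}
w(t)=\sum_{n\ge0}w_nt^n\quad\text{for }0<t<r,\qquad w_0=1,
\label{eq:series}
\end{equation}
for some $r>0$. At complex arguments, $w$ means the sum of this series. For $0<\alpha<a$ and $0<x<r$, put
\[
Z(\alpha)=\int_0^\infty t^{\alpha-1}w(t)\,dt,\qquad
G(\alpha,x)=\int_0^x t^{\alpha-1}w(t)\,dt=x^\alpha S(\alpha,x),\qquad
S(\alpha,x)=\sum_{n\ge0}\frac{w_nx^n}{\alpha+n}.
\]
Fix $0<p<1$, and let $q(\alpha)$ be the $p$-quantile of the density $t^{\alpha-1}w(t)/Z(\alpha)$. The gamma median is the case
$w(t)=e^{-t}$, $p=\frac12$.

\paragraph{Two scales.} The function $\alpha S$ is holomorphic near $(0,0)$ and equals $1$ when $\alpha=0$. Splitting the
integral for $Z$ at $r/2$ shows that $\alpha Z$ is also holomorphic at $0$, with value $1$. Hence
\begin{equation}
K(\alpha,x)=\Big(\frac{G}{Z}\Big)^{1/\alpha}=x\exp\Big(\frac1\alpha\log\frac{\alpha S(\alpha,x)}{\alpha Z(\alpha)}\Big)
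\label{eq:K}
\end{equation}
is holomorphic near $(0,0)$. Choose $0<\rho<\min(a,r)$ so that $w>0$ on $(0,\rho]$, and so that near the closed bidisc
$|\alpha|,|x|\le\rho$ the exponent in \eqref{eq:K} is holomorphic and $\dx K\ne0$. Since $G(\alpha,\rho)/Z(\alpha)\to1$ as
$\alpha\to0$, for small $\alpha$ the quantile is unique, lies in $(0,\rho)$, and satisfies
\begin{equation}
K\big(\alpha,q(\alpha)\big)=p^{1/\alpha},\qquad\text{that is,}\qquad q(\alpha)=H\big(\alpha,p^{1/\alpha}\big).
\label{eq:H}
\end{equation}
Here $H$, the inverse of $K$ in its second variable, is holomorphic near $(0,0)$. For the gamma median, \eqref{eq:H} is a
rearrangement of equation~(1) of \citet{lyon2026gamma}. We will also use
\begin{equation}
\kappa(\alpha,x)=p^{-1/\alpha}K(\alpha,x),\qquad\text{so that}\qquad G=pZ\kappa^\alpha .
\label{eq:kappa}
\end{equation}
The graph of $q$ is the level curve $\kappa=1$.

\section{Closed forms}
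\label{sec:forms}

\paragraph{Tame functions.} We cannot admit every analytic function on $(0,\infty)$ as a building block, since the median is
one. We admit a large standard class instead. Call a subset of $\R^n$ \emph{tame} if it is definable, with real parameters, in
the structure $\R_{\mathcal G^*}$ of \citet{rolin2024}. Call a map tame if its graph is, and identify $\C$ with $\R^2$. The Main
Theorem of that paper says that this structure is o-minimal and polynomially bounded. We need only the following facts; for
the first three, see \citet{dries1998} and \citet{dries1996}.
\begin{itemize}
\item[(T1)] Semialgebraic sets are tame. So is a function holomorphic near a closed polydisc, restricted to that polydisc.
Tame sets are closed under finite unions, complements, products, and projections. Consequently, compositions and derivatives
of tame maps are tame, as are relative interiors of tame sets and tangent bundles of tame $C^1$ submanifolds.
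\item[(T2)] A tame set is a finite union of tame embedded $C^1$ submanifolds, and its dimension is the largest of their
dimensions. It has finitely many connected components, each tame. A tame subset of a tame $d$-dimensional $C^1$ submanifold
with empty relative interior has dimension less than $d$.
\item[(T3)] If $f:(0,\varepsilon)\to(0,\infty)$ is tame, then $f(\alpha)\ge\alpha^k$ for some $k$ and all small $\alpha$. In
particular, $p^{1/\alpha}$ is not tame on any interval $(0,\varepsilon)$.
\item[(T4)] The Stirling remainder $\varphi(v)=\log\Gamma(v)-(v-\frac12)\log v+v-\frac12\log2\pi$ is tame on each sector
$|v|>1$, $|\arg v|<\mu$ with $\mu<\frac\pi2$ (\citealp[Example~13]{padgett2025}; the real case is due to \citealp{dries2000}).
The function $t\mapsto\zeta(-\log t)$ is tame on $(0,e^{-2})$ \citep{rolin2024}.
\end{itemize}
A \emph{tame function of one variable} will mean a tame analytic function $F:U\to\C$, where $U$ is open in $\R$ or in $\C$.

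\paragraph{Special functions.} Let $v$ be a complex-valued analytic function on $(0,\varepsilon)$, and let $F$ be analytic along
the path $v$. The value $F(v)$ is \emph{admissible} in each of these cases:
\begin{itemize}
\item[(a)] $F$ is differentially algebraic, meaning that it satisfies a nontrivial polynomial differential equation with
rational-function coefficients. It may be multivalued, and $v$ is unrestricted.
\item[(b)] The values of $v$ lie in a compact subset of an open set on which $F$ is meromorphic.
\item[(c)] $F$ is $\Gamma$ or $1/\Gamma$, and $|\operatorname{Im}v|\le c\,(1+|\operatorname{Re}v|)$ for some constant $c$.
\item[(d)] $F$ is the Riemann zeta function and $v$ is real.
\item[(e)] $F$ is a tame function of one variable and $v$ takes values in its domain.
\end{itemize}
Case (a) covers the elementary functions, $W$, $\operatorname{erf}$ and its inverse, and the Bessel, hypergeometric, elliptic, and
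Painlev\'e functions with fixed parameters. Case (b) even covers $\nuG$ itself on compact subintervals of $(0,\infty)$.

\paragraph{Formulas.} A \emph{formula} on $(0,\varepsilon)$ is a finite list of complex-valued analytic functions on that
interval. It starts with $\alpha$ and grows by steps of three kinds:
\begin{itemize}
\item[(F1)] Append a solution $y$ of a polynomial equation $Q(y,y',\dots,y^{(s)})=0$, with $s\ge0$. The coefficients of $Q$ are
complex polynomials in the earlier functions and their derivatives, and are not all identically zero.
\item[(F2)] Append functions $y_1,\dots,y_n$ that solve equations $\Psi_1=\dots=\Psi_n=0$, whose Jacobian determinant with respect
to the $y_j$ does not vanish identically along the solution. Each $\Psi_j$ is a polynomial in the earlier functions, the new
ones, and admissible values $F(v)$, where $v$ may be an earlier function or a new one.
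\item[(F3)] Append functions $y_1,\dots,y_n$ that solve $y_j'=\Psi_j$, with $\Psi_j$ of the same kind.
\end{itemize}
A function is \emph{given by a formula} if it occurs in such a list. Step (F1) includes constants, arithmetic, roots,
derivatives, and integrals. Step (F2) includes substitution, $y=F(v)$, and inversion, $F(y)=v$; nested implicit equations are
reduced to it by adding unknowns. The intermediate functions may oscillate or grow arbitrarily fast as $\alpha\to0$.

\paragraph{Systems.} All formulas can be put in one shape. A \emph{system} is a set of equations
\begin{equation}
z_j'=R_j\big(z_1,\dots,z_N,\,F_1(z_{k_1}),\dots,F_m(z_{k_m})\big),\qquad j=1,\dots,N,
\label{eq:system}
\end{equation}
where the $R_j$ are rational functions over $\C$, $R_1=1$, and the $F_l$ are tame functions of one variable. A \emph{solution}
on an open set $\Omega\subset(0,\infty)$ is an analytic map $z:\Omega\to\C^N$ with $z_1=\alpha$ that satisfies \eqref{eq:system},
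with each $z_{k_l}$ in the domain of $F_l$ and no denominator vanishing. We say that $\Omega$ \emph{reaches $0$} if $0$ is in its
closure. It need not be connected.

\begin{lemma}
\label{lem:system}
The functions in any formula are components of a solution of a system on some open set that reaches $0$.
\end{lemma}

The proof is in Appendix~\ref{app:system}.

\section{Results}
\label{sec:results}

\paragraph{The gamma distribution.} Our main result is the following.

\begin{theorem}
\label{thm:gamma}
For every $\varepsilon>0$, no formula on $(0,\varepsilon)$ gives the median $\nuG(\alpha)$. The same holds for the $p$-quantile of
the gamma distribution, for every $0<p<1$.
\end{theorem}

It is the case $w(t)=e^{-t}$ of an exact criterion, proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:weight}
Let $w$ be a weight and $0<p<1$. If the series \eqref{eq:series} is a polynomial, then $q$ is given by a formula on some
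interval $(0,\varepsilon)$. Otherwise $q$ is not a component of a solution of any system on any open set that reaches $0$, and so
it is given by no formula on any interval $(0,\varepsilon)$.
\end{theorem}

\paragraph{Other distributions.} The criterion settles the question for the common sampling distributions, with the shape
parameter or the number of degrees of freedom treated as a real variable near $0$.
\begin{itemize}
\item No chi-square quantile is given by a formula in the number of degrees of freedom.
\item For fixed $\beta$, a quantile of the beta distribution is given by a formula in $\alpha$ exactly when $\beta$ is a positive
integer. Here $w(t)=(1-t)^{\beta-1}$ on $(0,1)$ and $w=0$ beyond.
\item No quantile of Student's $t$ distribution, except the median $0$, is given by a formula in the number $d$ of degrees of
freedom. Indeed, $d/(d+T^2)$ has the beta distribution with parameters $d/2$ and $\frac12$.
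\end{itemize}

\paragraph{Any interval.} A gamma quantile is analytic on all of $(0,\infty)$, so an analytic identity that holds on one interval
holds near $0$ as well. With step (F1), Theorem~\ref{thm:gamma} therefore gives:

\begin{corollary}
\label{cor:ade}
Let $h_1,\dots,h_m$ be analytic on $(0,\infty)$, each given by a formula near $0$. On no interval does a gamma quantile satisfy a
nontrivial algebraic differential equation whose coefficients are polynomials in the $h_j$ and their derivatives.
\end{corollary}

The $h_j$ may include $\Gamma(\alpha)$, $\Gamma(1/\alpha)$, $\zeta(1+2^{1/\alpha})$, and any entire functions. After clearing
denominators, this covers all coefficients meromorphic in the plane. In particular, $\nuG$ is not differentially algebraic, so on
no interval is it a finite combination of the functions in case (a).

\paragraph{Accuracy against complexity.} The absence of an exact formula does not by itself stop a fixed expression from becoming
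arbitrarily accurate as its constants are tuned. For example, $(1+\alpha/c)^c$ never equals $e^\alpha$, but tends to it as
$c\to\infty$. Appendix~\ref{app:floor} excludes this behavior for a class that contains all the approximations of
\citet{lyon2026gamma}.

\begin{corollary}
\label{cor:floor}
Fix real-valued $h_1,\dots,h_m$ as in Corollary~\ref{cor:ade}, a compact interval $I\subset(0,\infty)$ of positive length, and an
integer $n$. Consider the functions $f$ computed from $\alpha$, the $h_j$, and arbitrary real constants by at most $n$ of the real
operations $+$, $-$, $\times$, $\div$, $\exp$, $\log$, and $\arctan$, each defined throughout $I$. There is an $\eta>0$ such that
$\max_I|f-\nuG|\ge\eta$ for all these $f$.
\end{corollary}

\paragraph{The beta median.} With two free shape parameters, neither tameness nor a restriction on the range is needed
(Appendix~\ref{app:beta}).

\begin{theorem}
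\label{thm:beta}
For $0<p<1$, the $p$-quantile of the beta distribution, as a function of $(\alpha,\beta)$, satisfies no nontrivial polynomial
partial differential equation with coefficients in $\C[\alpha,\beta]$ on any open set. Hence on no open set is it built from
$\alpha$ and $\beta$ by finitely many arithmetic operations and analytic functions of one variable.
\end{theorem}

\paragraph{Limits of Theorem~\ref{thm:gamma}.} The interval must reach $0$, because on a compact subinterval of $(0,\infty)$ the
median is itself a tame function of one variable. The building blocks must have one variable, because by \eqref{eq:H} a single
analytic function of two variables is enough. For this reason definite integrals and infinite series with $\alpha$ as a
parameter are not among our steps.

The theorem also concerns exact equality only. \citet{bournez2020}, extending \citet{rubel1981}, constructed a polynomial system
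whose analytic solutions approximate any continuous function on the line within any positive continuous tolerance. Used in the
variable $\log\alpha$, it gives formulas as close to $\nuG$ as we please. So Corollary~\ref{cor:floor} does not extend to all
formulas, and no comparison of growth rates can prove Theorem~\ref{thm:gamma}.

\section{Method}
\label{sec:method}

Suppose that the quantile is a component of a solution of a system. Its trajectory lies in a tame manifold of least possible
dimension, and that manifold is made up of trajectories. By (T3), no tame condition can enforce the relation $K=p^{1/\alpha}$.
So $\kappa$ varies from one of these trajectories to the next, and the same system produces a continuum of level curves of
$\kappa$ (Lemma~\ref{lem:family}).

This gives functions of two variables, $\alpha$ and $x$, and the system expresses their $\alpha$-derivatives through their
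$x$-derivatives. Functions of one variable preserve this property, by the chain rule. All the integrals
$\da^kG=\int_0^xt^{\alpha-1}w(t)\log^kt\,dt$ then lie in a field generated by finitely many functions and their $x$-derivatives.
Such a field has room for only finitely many independent integrals, while these are all independent unless the series of $w$
terminates (Lemma~\ref{lem:independent}).

Replacing an exponential by a free variable in a differential equation, and counting the derivatives of a superposition, are
ideas of \citet{ostrowski1920}, who followed Hilbert. Differential equations definable in polynomially bounded structures are
studied by \citet{legal2020}. For $w=e^{-t}$, Lemma~\ref{lem:independent} is essentially the result of \citet{johnson1995} and
\citet{arreche2013}. Like Arreche, we start from the \emph{Kolchin--Ostrowski theorem} \citep{kolchin1968}:
\begin{quote}
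Let $L_0\subset L_1$ be fields of characteristic $0$ with a derivation and the same constants. Suppose that finitely many
elements of $L_1$ have derivatives in $L_0$ and are algebraically dependent over $L_0$. Then some linear combination of them,
with constant coefficients not all zero, lies in $L_0$.
\end{quote}
We also use the basic properties of differential transcendence bases \citep[Chapter~II]{kolchin1973}. No step relies on
numerical computation.

\section{Summary}
\label{sec:summary}

No formula in the sense of Section~\ref{sec:forms} gives the gamma median, or any gamma quantile, for all small $\alpha$. The
obstruction is not the factor $\Gamma(1+\alpha)^{1/\alpha}$, which formulas may contain. It is the way the two scales $\alpha$ and
$2^{-1/\alpha}$ combine in \eqref{eq:H}, and no supply of tame functions of one variable removes it. Among weights, the only
exceptions are those that are polynomial near $0$.

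Some questions remain. We have not treated $\Gamma$ or $\zeta$ at unbounded complex arguments outside cases (c) and (d). Nor have
we treated expressions that hold only away from $0$ and apply these functions to intermediate results, beyond what
Corollary~\ref{cor:ade} covers. The constant in Corollary~\ref{cor:floor} is not explicit. Finally, our results concern
functions, and say nothing about the arithmetic nature of single values such as $\nuG(2)$.

\appendix

\section{Formulas are solutions of systems}
\label{app:system}

To \emph{shrink} an open set that reaches $0$ is to replace it by an open subset that still reaches $0$. An \emph{expression} in
some functions is a rational function of them and of tame one-variable functions of them, with nowhere vanishing denominator.
Derivatives of tame functions are tame. So if $z$ solves a system, the derivative of an expression in $z$ is again an expression
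in $z$.

\begin{proof}[Proof of Lemma~\ref{lem:system}]
\emph{Admissible values.} Let $F(v)$ be admissible. We claim that, after shrinking any given open set that reaches $0$, there is
a finite tuple $u$ of auxiliary functions with the following property:
\begin{equation}
F(v)\text{ and }F'(v)\text{ are expressions in }(v,u),\text{ and each }u_j'\text{ is }v'\text{ times such an expression.}
\label{eq:aux}
\end{equation}
This is clear if $v$ is constant, and in case (e).

In case (a), take an equation for $F$ of least order $s$, and of least degree in $F^{(s)}$. Its partial derivative with respect
to $F^{(s)}$ does not vanish identically at $F$, so it has isolated zeros along the nonconstant path $v$. Remove them.
Differentiating the equation makes $F^{(s+1)}(v)$ a rational function of $v$ and $u=(F(v),\dots,F^{(s)}(v))$, which gives
\eqref{eq:aux}.

In case (b), shrink so that $v$ stays in a small disc about one of its limit points. There $F$ is a quotient of two tame
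functions without common zeros.

In case (c), shrink so that $v$ is bounded, or $\operatorname{Re}v>1$, or $\operatorname{Re}v<-1$. The first alternative is
handled as in (b). In the second, $v$ lies in a sector as in (T4), and we take $u=(\log v,\Gamma(v))$, using
\[
\Gamma'(v)=\Gamma(v)\Big(\log v-\frac1{2v}+\varphi'(v)\Big).
\]
The third reduces to the second and to (a), by $\Gamma(v)\Gamma(1-v)=\pi/\sin\pi v$.

In case (d), shrink so that $v$ is bounded, or $v>2$, or $v<-1$. For $v>2$, take $u=e^{-v}$ and use (T4). For $v<-1$, use
$\zeta(v)=2^v\pi^{v-1}\sin(\pi v/2)\,\Gamma(1-v)\,\zeta(1-v)$ and the cases already done.

\emph{The three steps.} Suppose that the earlier functions of the formula are components of a solution $z$.

In (F1), choose an equation for $y$ of least order $s$, and then of least degree in $y^{(s)}$. As in case (a), after removing
isolated zeros, $y^{(s+1)}$ is an expression in $z,y,\dots,y^{(s)}$. Append $y,\dots,y^{(s)}$ to $z$.

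In (F2) and (F3), append the $y_j$ and the tuples $u$ for all the admissible values that occur. Each $y_j'$ is an expression in
the enlarged list. In (F3) this is immediate. In (F2) it follows by differentiating the equations and using Cramer's rule, away
from the isolated zeros of the Jacobian. Then \eqref{eq:aux} shows that each $u_j'$ is an expression too.
\end{proof}

\section{Quantiles are not solutions of systems}
\label{app:main}

Given $0<\alpha_0<\rho$ and $x_0$ with $|x_0|<\rho$ and $\operatorname{Re}x_0>0$, let $\mathcal M$ be the field of meromorphic
germs at $(\alpha_0,x_0)$. The constants of $\dx$ in $\mathcal M$ form the field $\cC$ of meromorphic germs in $\alpha$ alone. Put
\[
L_0=\cC\big(x,\ x^\alpha,\ \log x,\ w(x),\ w'(x),\ w''(x),\dots\big),\qquad G_k=\da^kG .
\]
The field $L_0$ is stable under $\da$ and $\dx$, and it contains $\dx G_k=x^{\alpha-1}w(x)\log^kx$.

\begin{proof}[Proof of Theorems~\ref{thm:gamma} and~\ref{thm:weight}]
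\emph{A terminating series.} If \eqref{eq:series} is a polynomial, then $y_1=q$ and $y_2=\alpha\log q$ solve
\[
y_2-\alpha\log y_1=0,\qquad e^{y_2}\sum_n\frac{\alpha}{\alpha+n}\,w_ny_1^n-p\,\alpha Z(\alpha)=0 .
\]
The value $\alpha Z(\alpha)$ is admissible for small $\alpha$ by (b), and the Jacobian is $\pm\alpha q^{\alpha-1}w(q)\ne0$. So this
is a step (F2).

\emph{A finitely generated field.} Now suppose that the series does not terminate, and that $q$ is the component $z_2$ of a
solution of \eqref{eq:system} on an open set that reaches $0$. Lemma~\ref{lem:family} below gives a point $(\alpha_0,x_0)$ and
germs $z_j(\alpha,x)$ there that satisfy \eqref{eq:family}. Let $L$ be the smallest $\dx$-stable subfield of $\mathcal M$ that
contains $L_0$ and the finitely many germs
\begin{equation}
z_j,\qquad F_l(z_{k_l}),\qquad\log\kappa,\qquad\kappa^\alpha .
\label{eq:generators}
\end{equation}
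It contains the right-hand sides $R_j$, among them $\Lambda=R_2$.

We claim that $L$ is also stable under $\da$. Since $\da$ commutes with $\dx$ and preserves $L_0$, it is enough to check the
generators \eqref{eq:generators}. By \eqref{eq:family},
\[
\da z_j=R_j-\Lambda\,\dx z_j,\qquad\da\log\kappa=-\Lambda\,\dx\log\kappa,\qquad
\da\kappa^\alpha=\kappa^\alpha(\log\kappa+\alpha\,\da\log\kappa),
\]
and these lie in $L$. Let $f=F_l(z_{k_l})$. If $\dx z_{k_l}=0$, then $f$ and $\da f$ lie in $\cC$. Otherwise the chain rule gives
\[
\da f=\frac{\da z_{k_l}}{\dx z_{k_l}}\,\dx f\in L .
\]
This proves the claim. Since $G=pZ\kappa^\alpha\in L$, all the $G_k$ lie in $L$.

\emph{Too many integrals.} Regard $L$ as a differential field with the single derivation $\dx$. Among the generators
\eqref{eq:generators}, choose a differential transcendence basis $\xi$ of $L$ over $L_0$. Write $L_0\langle\xi\rangle$ for the
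field generated over $L_0$ by $\xi$ and its derivatives. Each of the finitely many other generators is differentially algebraic
over $L_0\langle\xi\rangle$, so $L$ has finite transcendence degree, say $e$, over that field.

The field $L_0(G_0,\dots,G_e)$ is $\dx$-stable and differentially algebraic over $L_0$. Therefore $\xi$ and its derivatives remain
algebraically independent over it. By Lemma~\ref{lem:independent} below, $G_0,\dots,G_e$ are algebraically independent over
$L_0$. Hence they are algebraically independent over $L_0\langle\xi\rangle$. These are $e+1$ elements of $L$, a contradiction.

The statement about formulas now follows from Lemma~\ref{lem:system}, and Theorem~\ref{thm:gamma} is the case $w=e^{-t}$.
\end{proof}

\begin{lemma}
\label{lem:family}
Suppose that $q$ is the component $z_2$ of a solution of \eqref{eq:system} on an open set $\Omega$ that reaches $0$. Then at some
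point $(\alpha_0,x_0)$ as above there are holomorphic germs $z_1=\alpha$, $z_2=x$, $z_3,\dots,z_N$ such that
\begin{equation}
(\da+\Lambda\dx)\,z_j=R_j\quad(j=1,\dots,N),\qquad(\da+\Lambda\dx)\,\kappa=0,\qquad\text{where }\Lambda=R_2 .
\label{eq:family}
\end{equation}
Here the $R_j$ are evaluated at $z$ and $F_l(z_{k_l})$, with each $F_l$ extended holomorphically near a point of its domain, and no
denominator vanishes.
\end{lemma}

\begin{proof}
Let $X\subset\C^N$ be the tame set on which $z_1$ and $z_2$ lie in $(0,\rho)$, each $z_{k_l}$ lies in the domain of $F_l$, and no
denominator in \eqref{eq:system} vanishes. Shrink $\Omega$ so that $z(\Omega)\subset X$ and \eqref{eq:H} holds on $\Omega$. The
right-hand sides of \eqref{eq:system} form a tame map $V:X\to\C^N$. Near each point of $X$, it extends to a holomorphic vector
field on an open subset of $\C^N$. Regard $K$ and $\kappa$ as functions of $(z_1,z_2)=(\alpha,x)$, and put
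\[
E=\alpha^2(\da K+R_2\,\dx K)+K\log p,\qquad\text{so that}\qquad V\kappa=\alpha^{-2}p^{-1/\alpha}E .
\]
Then $E$ is tame on $X$, and it vanishes on $z(\Omega)$ because $\kappa=1$ there.

\emph{Capturing the trajectory.} Say that a set \emph{captures} $z$ if it contains $z(\Omega')$ for some open
$\Omega'\subset\Omega$ that reaches $0$. If a finite union of tame sets captures $z$, then one of them does.

To see this, we may assume by (T2) that the sets are embedded submanifolds, so that their preimages under $z$ are locally closed.
A locally closed set with empty interior is nowhere dense. So every interval in $\Omega'$ has a subinterval contained in one of
the preimages. Apply this to a sequence of intervals tending to $0$; one preimage occurs infinitely often.

\emph{An invariant manifold.} Let $d$ be the least dimension of a tame subset of $X$ that captures $z$. By (T2) and the previous
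step, some tame $d$-dimensional $C^1$ submanifold $M_0\subset X$ captures $z$. The tame set
\[
M_1=\{b\in M_0:\ V(b)\text{ is tangent to }M_0,\ E(b)=0\}
\]
also captures $z$, because the velocity of a curve in $M_0$ is tangent to $M_0$. Split $M_1$ into the finitely many components of
its interior relative to $M_0$, and a remainder. The remainder has dimension less than $d$, so it does not capture $z$. Hence
some component $M$ does.

Thus $M$ is a connected tame $C^1$ submanifold, $V$ is tangent to it, and $E=0$ on it. By Peano's existence theorem in a chart of
$M$, and uniqueness in $\C^N$, the trajectory of $V$ through any point of $M$ stays in $M$ for a short real time. So
\begin{equation}
V^kE=0\quad\text{on }M,\qquad k=0,1,2,\dots
\label{eq:VkE}
\end{equation}

\emph{The function $\kappa$ is not constant on $M$.} If it were, its value would be $1$. The image of $M$ under $z_1$ is an
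interval with left endpoint $0$, since $M$ is connected and captures $z$. The image of $M$ under the tame map $(z_1,K)$ would then
be the graph of $p^{1/\alpha}$ over that interval, contrary to (T3). So there is a point $b\in M$ at which $\kappa|_M$ is not
locally constant. Let $\alpha_0$ be its first coordinate.

\emph{A surface of trajectories.} In a small neighborhood of $b$ in $\C^N$, let $Y$ be the common zero set of the holomorphic
functions $V^kE$, $k\ge0$. It is a complex analytic set, invariant under the local complex flow of $V$, and $V\kappa=0$ on it. By
\eqref{eq:VkE}, it contains $M$ near $b$.

Since $Vz_1=1$, every point of $Y$ close to $b$ flows to a nearby point of the slice $Y_0=Y\cap\{z_1=\alpha_0\}$ with the same
value of $\kappa$. So $\kappa$ is nonconstant on some irreducible component of $Y_0$ through $b$. Take a regular point of that
component, close to $b$, at which the restriction of $d\kappa$ is nonzero. Let $x_0$ be its second coordinate. Through this point
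passes a holomorphic disc in $Y_0$ along which $d\kappa\ne0$. As $z_1$ is constant on the disc, $dz_2\ne0$ along it.

The flow of $V$ therefore sweeps the disc into a germ of a surface in $Y$ on which $(z_1,z_2)=(\alpha,x)$ are coordinates. On this
surface, $V$ acts as $\da+R_2\,\dx$. The restrictions of the $z_j$ to it satisfy \eqref{eq:family}.
\end{proof}

\begin{lemma}
\label{lem:independent}
If the series \eqref{eq:series} does not terminate, then $G_0,G_1,G_2,\dots$ are algebraically independent over $L_0$.
\end{lemma}

\begin{proof}
Otherwise the Kolchin--Ostrowski theorem gives
\begin{equation}
c_0G_0+\dots+c_mG_m\in L_0,\qquad c_k\in\cC,\quad c_m\ne0 .
\label{eq:KO}
\end{equation}

\emph{Removing $x^\alpha$ and $\log x$.} Let $\mathcal N\subset\mathcal M$ be the field of quotients of functions holomorphic on
$U\times\{|x|<r\}$, where $U$ ranges over the discs about $\alpha_0$. It contains every $\da^kS$, and also the field
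$\mathcal K=\cC(x,w,w',\dots)$.

The germs $x^\alpha$ and $\log x$ are algebraically independent over $\mathcal N$. Indeed, continue a relation
$\sum_{j,l}a_{jl}\,x^{j\alpha}\log^lx=0$, with holomorphic coefficients, $n$ times around $x=0$. This gives
\[
\sum_{j,l}a_{jl}\,x^{j\alpha}e^{2\pi ijn\alpha}(\log x+2\pi in)^l=0\qquad\text{for all }n\in\Z .
\]
For $\alpha\notin\mathbb Q$ the numbers $e^{2\pi ij\alpha}$ are distinct, so the sequences $n\mapsto n^le^{2\pi ijn\alpha}$ are
linearly independent. Hence all the $a_{jl}$ vanish.

Now $G_k=x^\alpha(\da+\log x)^kS$. So the sum in \eqref{eq:KO} is a polynomial in $x^\alpha$ and $\log x$ over $\mathcal N$, in
which $x^\alpha\log^mx$ has the coefficient $c_mS$. By \eqref{eq:KO}, it is also a rational function of these two independent
elements over the subfield $\mathcal K$. Its coefficients therefore lie in $\mathcal K$, and so $S\in\mathcal K$.

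\emph{Counting poles.} It follows that
\begin{equation}
S(\alpha,x)\sum_{j=1}^sb_j(\alpha)f_j(x)=\sum_{j=1}^sa_j(\alpha)f_j(x),
\label{eq:separate}
\end{equation}
where the $f_j$ are holomorphic on $|x|<r$ and linearly independent over $\C$, and the $a_j,b_j\in\cC$ are not all zero. Comparing
Taylor coefficients at $x=0$ turns \eqref{eq:separate} into homogeneous linear equations for the $2s$ unknowns $a_j$ and $b_j$,
with coefficients in $\C(\alpha)$. Having a nonzero solution in $\cC$, they have one in $\C[\alpha]$. In that solution some $b_j$ is
nonzero, since otherwise all the $a_j$ would vanish too.

Choose $x_1$ with $0<|x_1|<r$ such that $\sum_jb_j(\alpha)f_j(x_1)$ is a nonzero polynomial. Then $S(\alpha,x_1)$ is a rational
function of $\alpha$. But $\sum_nw_nx_1^n/(\alpha+n)$ is meromorphic in the plane, with a pole at $-n$ whenever $w_n\ne0$. So only
finitely many $w_n$ are nonzero, contrary to the hypothesis.
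\end{proof}

\section{Fitting constants leaves a positive error}
\label{app:floor}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Apart from the values of the constants, there are only finitely many ways to arrange at most $n$ operations. If the claim fails,
one arrangement gives functions $f_k$ that converge uniformly to $\nuG$ on $I$.

\emph{One equation for all $k$.} Let $\mathcal H$ be the field generated over $\R$ by $\alpha$, the $h_j$, and their derivatives.
Introduce indeterminates $t_1,\dots,t_s$ for the constants and the results of the operations, with $t_s$ for the output. The rules
of differentiation define a derivation $D$ of $\mathcal H(t_1,\dots,t_s)$ that extends $d/d\alpha$ and kills the constants. The
only denominators it introduces are products of divisors, arguments of logarithms, and terms $1+v^2$ with $v$ the argument of an
arctangent. None of these vanishes on $I$ in the computation of any $f_k$.

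The $s+1$ elements $t_s,Dt_s,\dots,D^st_s$ are algebraically dependent over $\mathcal H$. Clearing denominators in a relation
among them, and substituting, gives
\[
Q\big(f_k,f_k',\dots,f_k^{(s)}\big)=0\qquad\text{for all }k .
\]
Here $Q$ is a fixed nonzero polynomial, whose coefficients are polynomials in $\alpha$, the $h_j$, and their derivatives.

\emph{Convergence of derivatives.} As a function of $\alpha\in I$ and of the constants, the output is definable in the o-minimal
structure $\R_{\mathrm{an},\exp}$ \citep{dries1994}. So the numbers of sign changes of $f_k'',\dots,f_k^{(s+1)}$ are bounded
independently of $k$. After passing to a subsequence, there is an open interval $I'\subset I$ on which each of
$f_k,\dots,f_k^{(s-1)}$ is convex for all $k$ or concave for all $k$.

If differentiable convex functions converge pointwise to a differentiable function on an open interval, so do their derivatives,
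since these are bracketed by difference quotients. By induction on $j$, $f_k^{(j)}\to\nuG^{(j)}$ on $I'$ for $j\le s$. Hence
$Q(\nuG,\dots,\nuG^{(s)})=0$ on $I'$, contrary to Corollary~\ref{cor:ade}.
\end{proof}

\section{The beta median satisfies no algebraic differential equation}
\label{app:beta}

Here $G(\alpha,\beta,x)=\int_0^xt^{\alpha-1}(1-t)^{\beta-1}\,dt$, and $Z=B(\alpha,\beta)$ is the beta function. The functions $K$
and $H$ of Section~\ref{sec:small} are now holomorphic in three variables near $(0,\frac12,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Suppose that the quantile satisfies a nontrivial equation $Q=0$ on some open set. By analyticity, it does so for all
$\alpha,\beta>0$.

\emph{A family of solutions.} Put $y(\alpha,\beta,\tau)=H(\alpha,\beta,u)$ with $u=e^\tau p^{1/\alpha}$. Since
$\da u=-\alpha^{-2}u\log p$, substituting $y$ into $Q$ gives $\alpha^{-k}T(\alpha,\beta,u)$, for some integer $k$ and some $T$
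holomorphic near $(0,\frac12,0)$. For $\tau=0$, $y$ is the quantile. So $T(\alpha,\beta,p^{1/\alpha})=0$ for small $\alpha>0$ and
real $\beta$ near $\frac12$. A nonzero convergent series in $(\alpha,u)$ cannot vanish along $u=p^{1/\alpha}$, because its lowest
power of $u$ dominates as $\alpha\to0$. Hence $T=0$, and $y$ satisfies $Q=0$ for every $\tau$ near $0$.

We now work with meromorphic germs at a point with $\alpha>0$ small, $\beta=\frac12$, and $\tau=0$. There $x=y$ can replace $\tau$
as a coordinate. Let $\cC$ be the field of germs in $(\alpha,\beta)$ alone, and put
\[
L_0=\cC\big(x,\ x^\alpha,\ (1-x)^\beta,\ \log x,\ \log(1-x)\big).
\]
Write $G_{jk}=\da^j\db^kG$ at fixed $x$, and $y_{jk}=\da^j\db^ky$ at fixed $\tau$.

\emph{The $G_{jk}$ are algebraically independent over $L_0$.} Their $x$-derivatives lie in $L_0$. So if they are dependent, the
Kolchin--Ostrowski theorem gives $\sum c_{jk}G_{jk}\in L_0$, with $c_{jk}\in\cC$ not all zero. Pochhammer's contour, the commutator
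of loops about $x=0$ and $x=1$, returns every branch of every element of $L_0$ to itself. The integral of
$x^{\alpha-1}(1-x)^{\beta-1}$ over it is
\[
\Pi(\alpha,\beta)=(1-e^{2\pi i\alpha})(1-e^{2\pi i\beta})B(\alpha,\beta)
\]
\citep[\S5.12]{dlmf}. Going first $m$ times about $0$ and $n$ times about $1$, and then along the contour, we obtain
\[
\sum_{j,k}c_{jk}\,\da^j\db^k\big(e^{2\pi i(m\alpha+n\beta)}\,\Pi\big)=0\qquad\text{for all }m,n\in\Z .
\]
After division by the exponential, the left side is a polynomial in $(m,n)$, which must be zero. But if $d$ is the largest $j+k$
with $c_{jk}\ne0$, its part of degree $d$ is $(2\pi i)^d\,\Pi\sum_{j+k=d}c_{jk}m^jn^k\ne0$. This proves the independence.

\emph{Counting derivatives.} By \eqref{eq:K}, $G(\alpha,\beta,y)=p\,e^{\alpha\tau}B(\alpha,\beta)$. Differentiate this identity at
fixed $\tau$. Every partial derivative of $G$ that involves $\dx$ lies in $L_0$. So the $G_{jk}$ with $j+k\le n$ lie in the field
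generated over $L_0$ by $\tau$, $e^{\alpha\tau}$, and the $y_{jk}$ with $j+k\le n$. Consequently, for every $n$, these
$\binom{n+2}2$ derivatives $y_{jk}$ have transcendence degree at least $\binom{n+2}2-2$ over $\cC$.

On the other hand, order the $y_{jk}$ by $j+k$ and then by $j$. Because $Q=0$, there is a first one, $y_{ab}$, that is algebraic
over the field generated over $\cC$ by its predecessors. Differentiating its minimal polynomial shows that $y_{a+1,b}$ and
$y_{a,b+1}$ are rational functions of their predecessors. So for large $n$ the transcendence degree is at most
$\binom{n+2}2-3$, a contradiction.

\emph{Superpositions.} Suppose that a function is built from $\alpha$ and $\beta$ by arithmetic operations and $s$ substitutions
$F_l(v_l)$ into analytic functions of one variable. Its $\binom{n+2}2$ derivatives of order at most $n$ are rational functions of
$\alpha$, $\beta$, and the $s(n+1)$ values $F_l^{(j)}(v_l)$ with $j\le n$. For large $n$ they are algebraically dependent, so the
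function satisfies a nontrivial polynomial partial differential equation. Hence it is not a beta quantile.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arreche(2013)]{arreche2013}
Carlos E. Arreche.
A Galois-theoretic proof of the differential transcendence of the incomplete Gamma function.
arXiv:1304.1917, 2013.

\bibitem[Berg and Pedersen(2006)]{berg2006}
Christian Berg and Henrik L. Pedersen.
The Chen--Rubin conjecture in a continuous setting.
\emph{Methods and Applications of Analysis}, 13:63--88, 2006.

\bibitem[Berg and Pedersen(2008)]{berg2008}
Christian Berg and Henrik L. Pedersen.
Convexity of the median in the gamma distribution.
\emph{Arkiv f\"or Matematik}, 46:1--6, 2008.

\bibitem[Bournez and Pouly(2020)]{bournez2020}
Olivier Bournez and Amaury Pouly.
A universal ordinary differential equation.
\emph{Logical Methods in Computer Science}, 16(1), 2020.

\bibitem[Chen and Rubin(1986)]{chen1986}
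Jeesen Chen and Herman Rubin.
Bounds for the difference between median and mean of gamma and Poisson distributions.
\emph{Statistics \& Probability Letters}, 4:281--283, 1986.

\bibitem[Choi(1994)]{choi1994}
Kwok Pui Choi.
On the medians of gamma distributions and an equation of Ramanujan.
\emph{Proceedings of the American Mathematical Society}, 121:245--251, 1994.

\bibitem[DLMF(2026)]{dlmf}
DLMF.
NIST Digital Library of Mathematical Functions. \url{https://dlmf.nist.gov/}, 2026.

\bibitem[van den Dries(1998)]{dries1998}
Lou van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[van den Dries et~al.(1997)]{dries1997}
Lou van den Dries, Angus Macintyre, and David Marker.
Logarithmic-exponential power series.
\emph{Journal of the London Mathematical Society}, 56:417--434, 1997.

\bibitem[van den Dries and Miller(1994)]{dries1994}
Lou van den Dries and Chris Miller.
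On the real exponential field with restricted analytic functions.
\emph{Israel Journal of Mathematics}, 85:19--56, 1994.

\bibitem[van den Dries and Miller(1996)]{dries1996}
Lou van den Dries and Chris Miller.
Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem[van den Dries and Speissegger(2000)]{dries2000}
Lou van den Dries and Patrick Speissegger.
The field of reals with multisummable series and the exponential function.
\emph{Proceedings of the London Mathematical Society}, 81:513--565, 2000.

\bibitem[H\"older(1887)]{holder1887}
Otto H\"older.
Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen.
\emph{Mathematische Annalen}, 28:1--13, 1887.

\bibitem[Johnson et~al.(1995)]{johnson1995}
J. Johnson, G. Reinhart, and L. Rubel.
Some counterexamples to separation of variables.
\emph{Journal of Differential Equations}, 121:42--66, 1995.

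\bibitem[Kolchin(1968)]{kolchin1968}
E. R. Kolchin.
Algebraic groups and algebraic dependence.
\emph{American Journal of Mathematics}, 90:1151--1164, 1968.

\bibitem[Kolchin(1973)]{kolchin1973}
E. R. Kolchin.
\emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.

\bibitem[Le Gal et~al.(2020)]{legal2020}
Olivier Le Gal, Micka\"el Matusinski, and Fernando Sanz S\'anchez.
Solutions of definable ODEs with regular separation and dichotomy interlacement versus Hardy.
arXiv:2012.06998, 2020.

\bibitem[Lyon(2021)]{lyon2021}
Richard F. Lyon.
On closed-form tight bounds and approximations for the median of a gamma distribution.
\emph{PLOS One}, 16(5):e0251626, 2021.

\bibitem[Lyon(2023)]{lyon2023}
Richard F. Lyon.
Tight bounds for the median of a gamma distribution.
\emph{PLOS One}, 18(9):e0288601, 2023.

\bibitem[Lyon(2026a)]{lyon2026beta}
Richard F. Lyon.
On the median of the beta distribution in relation to the median of the gamma distribution.
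arXiv:2610.39202, 2026a.

\bibitem[Lyon(2026b)]{lyon2026gamma}
Richard F. Lyon.
Analytic and optimized approximations to the median of the gamma distribution.
arXiv:2611.14429, 2026b.

\bibitem[Ostrowski(1920)]{ostrowski1920}
Alexander Ostrowski.
\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen.
\emph{Mathematische Zeitschrift}, 8:241--298, 1920.

\bibitem[Padgett and Speissegger(2025)]{padgett2025}
Adele Padgett and Patrick Speissegger.
Definability of complex functions in o-minimal structures.
arXiv:2506.15119, 2025; version of July 2026.

\bibitem[Randriambololona(2005)]{randriambololona2005}
Serge Randriambololona.
O-minimal structures: low arity versus generation.
\emph{Illinois Journal of Mathematics}, 49:547--558, 2005. arXiv:1303.4419.

\bibitem[Rolin et~al.(2024)]{rolin2024}
Jean-Philippe Rolin, Tamara Servi, and Patrick Speissegger.
Multisummability for generalized power series.
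\emph{Canadian Journal of Mathematics}, 76, 2024. arXiv:2203.15047.

\bibitem[Rubel(1981)]{rubel1981}
Lee A. Rubel.
A universal differential equation.
\emph{Bulletin of the American Mathematical Society}, 4:345--349, 1981.

\end{thebibliography}

\end{document}
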